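\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts}
\usepackage{times}
\def\Ib{{\mathbb I}}
\def\Rb{{\mathbb R}}
\def\eopp{\hfill{\vrule height7pt width7pt depth0pt}\medskip}
\def\Prf{\noindent{\em Proof:}\ }
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\stk}[2]{\begin{pmatrix}#1\\#2\end{pmatrix}}

\begin{document}
\title{ORTHOGONAL PRODUCT REPRESENTATIONS\\ OF OUTPUT NORMAL PAIRS,\\
ONE STATE AT A TIME}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Riedel and Mullhaupt expressed the $(C,A)$ stack of a real output normal pair
with $n$ states as a product of $n$ small orthogonal factors, when the pair is
in observer triangular form, or in Hessenberg observer form with
$|C_{1,1}|<1$. A simpler proof is given. Deleting the first row and column of a
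triangular output normal stack leaves a stack of the same kind. One short
induction then gives the representation, its converse and the uniqueness of its
parameters, for any orthogonal reduction family and even when pivots vanish.
The Hessenberg case is deduced from the triangular one. The same deletion shows
that every stable observable pair can be brought to either form with
nonnegative pivots, uniquely if the pivots are positive.
\end{abstract}

{\bf AMS Classifications:} 93B10, 93B30, 15A23

{\bf Key words.} Output normal pairs, canonical forms, Hessenberg observer
form, Givens rotations, identifiability

\section{INTRODUCTION}

A model class for system identification should reach every system of interest
and should seldom reach one twice. Let $A$ be a real $n\times n$ matrix and $C$
a real $d\times n$ matrix, $d\ge1$. The pair $(A,C)$ is {\em output normal}
(ON) when its {\em stack} $Q$ has orthonormal columns:
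\begin{equation}\label{ON}
Q\equiv\stk{C}{A}\ ,\qquad Q^*Q=C^*C+A^*A=\Ib_n\ .
\end{equation}

Riedel and Mullhaupt \cite{RM} built two model classes from such pairs. They
showed that a stable observable pair is similar to an ON pair in observer
triangular system form (OTSON) and to an ON pair in Hessenberg observer form
(HOON). Their main result, Theorems 6.1 and 7.1 of \cite{RM}, writes every
OTSON stack as
\begin{equation}\label{Prod}
\stk{C}{A}=Q^{(n)}(\theta_n)\cdots Q^{(2)}(\theta_2)\,Q^{(1)}(\theta_1)
\stk{\Ib_n}{0_{d,n}}\ ,
\end{equation}
and gives a like formula for every HOON pair with $|C_{1,1}|<1$. Each factor in
(\ref{Prod}) acts on $d+1$ coordinates and comes from a prescribed family of
orthogonal matrices with $d$ parameters. They also show that every such product
has the required form, and that the parameters are identifiable when the pivots
are positive.

We derive these statements from one observation. If the first row and column
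of a stack are deleted, the remainder is the stack of a pair with $n-1$ states
and {\em the same number $d$ of outputs}. Each question about triangular stacks
thus becomes a question about one row or one column. The representations are
Theorems \ref{OTSRep} and \ref{HORep}. Their proofs use only elementary linear
algebra and quote no result from the references.

Section \ref{Comp} compares the argument with earlier ones. Sections
\ref{Exist} and \ref{Uniq} treat existence and uniqueness of the two forms.
Section \ref{Fam} describes the factors, and Sections \ref{OTS} and \ref{HO}
prove the product formulas. A reader who wants only these formulas may go from
Definition \ref{Forms} to Section \ref{Fam}.

{\em Notation:} A star denotes the transpose, $\oplus$ the direct sum,
$\|\cdot\|$ the Euclidean norm and $e_k$ the $k$th coordinate vector. We write
$\Ib_n$ and $0_{k,m}$ for identity and zero matrices, and $Q'$ for $Q$ with its
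first row and column deleted. The {\em order} of a pair is $n$. Every induction
is on the order and starts from the empty stack of order $0$, where there is
nothing to prove. A pair is {\em stable} if the eigenvalues of $A$ lie in the
open unit disk, and {\em observable} if $CA^tx=0$ for all $t\ge0$ forces $x=0$.
An invertible $T$ carries $(A,C)$ to the {\em similar} pair $(T^{-1}AT,CT)$,
whose stack is $(\Ib_d\oplus T^{-1})QT$. An orthogonal $T$ preserves
(\ref{ON}).

\section{REPRESENTATIONS AND EARLIER PROOFS}\label{Comp}

Products like (\ref{Prod}) occur for unitary Hessenberg matrices \cite{AGR},
orthogonal filters \cite{RobMul} and embedded lossless systems \cite{VV}. In
\cite{RM}, each of the two forms is given three arguments. An elimination
sweep, with an invariant describing the partly reduced stack, produces the
factors. Block recurrences for the partial products give the converse.
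Inversion of $d\times d$ subblocks recovers the parameters when the pivots are
nonzero. Further, the reduction to the two forms is quoted from \cite{LL,VDV},
and their uniqueness rests on the Implicit Q theorem \cite{GVL} and on a
separate report. Riedel \cite{R} follows a similar plan for input pairs.

Here the three arguments are replaced by a single one, which is made for the
triangular form and then applied to the Hessenberg form. No partly reduced
stack is tracked, no product is multiplied out and no subblock is inverted.
The quoted results are proved in a few lines each.

The closest precedent for the deletion is in the work of Hanzon, Olivi and
Peeters \cite{HOP,PHO}, who add one state at a time to an orthogonal
realization of a lossless system. Their recursion is derived from the
tangential Schur algorithm, uses particular factors, and gives positive pivots.
They also note that positive pivots imply stability. The shortest derivation of
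a comparable product that we know is Irving's \cite{Irv}, for subspaces rather
than pairs. It invokes the Householder QR algorithm and observes that a band is
preserved, so the elimination sweep is contained in the cited algorithm. The
half turn of a matrix used in Section \ref{HO} also appears there.

Building a frame by choosing each column from a sphere is a classical idea
\cite{Hur,DS}. Lemma \ref{Tri} is the usual staircase reduction in recursive
form, Theorem \ref{UniqThm} is an implicit Q theorem, and Lemma \ref{Stab} uses
the eigenvector test of Hautus \cite{Hau}. Our contribution is the shorter
route. The factors themselves are those of \cite{RM}.

\section{DEFINITIONS AND EXISTENCE}\label{Exist}

\begin{defn}\label{Forms}
A pair is in observer triangular system (OTS) form if $Q_{i,j}=0$ for $j>i$.
Its pivots are then $Q_{1,1},\dots,Q_{n,n}$. A pair is in Hessenberg observer
(HO) form if $A_{i,j}=0$ for $i>j+1$ and $C_{1,j}=0$ for $j>1$. Its pivots are
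then $C_{1,1},A_{2,1},\dots,A_{n,n-1}$. Either form is standard, unreduced or
strict when all its pivots are nonnegative, nonzero or positive, respectively.
ON pairs in these forms are called OTSON and HOON. A HOON pair is nondegenerate
if $|C_{1,1}|<1$.
\end{defn}

(In \cite{RM}, standard HO pairs are also required to be nondegenerate. We keep
the two conditions apart.) Two facts follow directly from the definitions.

\begin{itemize}
\item[(D)] $Q$ is in OTS form if and only if its first row is a multiple of
$e_1^*$ and $Q'$ is in OTS form. The transformation $1\oplus S$ sends $Q$ to
$(\Ib_{d+1}\oplus S^{-1})Q(1\oplus S)$. It therefore preserves such a first
row, and it acts on $Q'$ as the transformation $S$.
\item[(H)] Let $c$ be the first row of $C$. Then $(A,C)$ is in HO form if and
only if the single output pair $(A^*,c)$ is in OTS form, and the pivots agree.
The passage from $(A,C)$ to $(A^*,c)$ commutes with orthogonal transformations.
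\end{itemize}

\begin{lem}\label{Tri}
Every pair is orthogonally similar to a standard OTS pair and to a standard HO
pair.
\end{lem}

\Prf Apply an orthogonal $T$ with $cT=\|c\|e_1^*$. By induction, some
orthogonal $S$ takes the resulting $Q'$ to standard OTS form. By (D),
$1\oplus S$ completes the reduction. For the HO form, apply this to $(A^*,c)$
and use (H).\eopp

\begin{thm}\label{ExistThm}
Every stable observable pair is similar to a standard OTSON pair and to a
standard HOON pair.
\end{thm}

\Prf The quadratic form $p(x)=\sum_{t\ge0}\|CA^tx\|^2$ is finite by stability
and positive definite by observability. It satisfies $p(x)=\|Cx\|^2+p(Ax)$. In
a basis orthonormal for $p$, this identity is (\ref{ON}). Now apply Lemma
\ref{Tri}.\eopp

\section{UNIQUENESS OF STRICT PAIRS}\label{Uniq}

\begin{lem}\label{Stab}
Strict OTSON pairs and strict HOON pairs are stable.
\end{lem}

\Prf Suppose $Ax=\lambda x$, with $x\ne0$ complex and $|\lambda|\ge1$. From
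$\|x\|^2=\|Cx\|^2+\|Ax\|^2$ we get $Cx=0$, and then $x=A^*Ax=\lambda A^*x$.
Hence
\[
\stk{C}{A}x=\stk{0_{d,1}}{\lambda x}\ ,\qquad
\stk{c}{A^*}x=\stk{0}{\lambda^{-1}x}\ .
\]
Let $x_k$ be the first nonzero entry of $x$. The $k$th entry of each right side
is zero. But one of the two stacks is in strict OTS form, and the $k$th entry
of its product with $x$ is a positive multiple of $x_k$.\eopp

For a stable ON pair, iterating $\|x\|^2=\|Cx\|^2+\|Ax\|^2$ gives
\begin{equation}\label{Energy}
\|x\|^2=\sum_{t\ge0}\|CA^tx\|^2\ .
\end{equation}
In particular, the pair is observable.

\begin{thm}\label{UniqThm}
A strict OTSON pair is similar to no other standard OTSON pair. A strict HOON
pair is similar to no other standard HOON pair.
\end{thm}

\Prf Let $T$ carry the strict pair to a standard one. Both are stable by Lemma
\ref{Stab}. Applying (\ref{Energy}) to $Tx$ in the first pair and to $x$ in the
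second gives $\|Tx\|=\|x\|$, so $T$ is orthogonal.

By (H), it remains to show that an orthogonal $T$ carrying a strict OTS pair to
a standard OTS pair is the identity. The first rows give
$\mu e_1^*T=\tilde\mu e_1^*$ with $\mu>0$ and $\tilde\mu\ge0$. Thus
$e_1^*T=e_1^*$ and $T=1\oplus S$. By (D) and induction, $S=\Ib_{n-1}$.\eopp

\section{ORTHOGONAL FAMILIES}\label{Fam}

\begin{defn}\label{ORP}
A family $\{F(\theta)\}$ of orthogonal $m\times m$ matrices is an orthogonal
reduction parameterization (ORP) of $O(m)$ to $e_k$ if $F(\theta)e_k$ runs
exactly once through the unit vectors of $\Rb^m$ as $\theta$ varies.
\end{defn}

This restates the condition of \cite{RM} that, for $h\ne0$, exactly one
$\theta$ solves $F(\theta)^*h=\|h\|e_k$. Any orthogonal family whose $k$th
columns cover the sphere becomes an ORP when one $\theta$ is kept for each unit
vector. An example is the family of Householder reflections, with the identity
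adjoined. Another is the family of products
$G_{1,m}(\phi_{m-1})\cdots G_{1,2}(\phi_1)$, where $G_{i,j}$ is a Givens
rotation in coordinates $i$ and $j$. Its angles are spherical coordinates of
the first column, and those in $(-\pi/2,\pi/2)^{m-1}$ give each unit vector
with positive first entry exactly once.

\section{OTSON REPRESENTATIONS}\label{OTS}

For each $k=1,\dots,n$, fix an ORP of $O(d+1)$ to $e_1$. Let
$Q^{(k)}(\theta_k)$ apply its member with parameter $\theta_k$ to the
coordinates $k,n+1,\dots,n+d$ of $\Rb^{n+d}$, and leave the others alone. Let
$\mu_k$ be the top left entry of that member.

\begin{thm}\label{OTSRep}
Formula (\ref{Prod}) is a bijection from the parameter lists
$(\theta_1,\dots,\theta_n)$ onto the OTSON pairs of order $n$. The pivots are
$\mu_1,\dots,\mu_n$.
\end{thm}

\Prf The factors with $k\ge2$ do not involve the first coordinate. Their
product is therefore $U=1\oplus\Gamma$, where $\Gamma$ is the product of the
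factors for order $n-1$, with parameters $\theta_2,\dots,\theta_n$. Since
$Q^{(1)}$ fixes $e_2,\dots,e_n$, the right side of (\ref{Prod}) is
\[
(Uh,\ Ue_2,\ \dots,\ Ue_n)\ ,\qquad h=Q^{(1)}(\theta_1)e_1\ .
\]
An OTSON stack is the same thing as a block $\binom{0}{Q'}$, with $Q'$ an OTSON
stack of order $n-1$, preceded by a unit column orthogonal to that block. By
induction, $(Ue_2,\dots,Ue_n)$ runs exactly once through these blocks, and $Q'$
has pivots $\mu_2,\dots,\mu_n$. Now fix $\theta_2,\dots,\theta_n$ and vary
$\theta_1$. Then $h$ runs exactly once through the unit vectors orthogonal to
$e_2,\dots,e_n$, so $Uh$ runs exactly once through the unit vectors orthogonal
to $Ue_2,\dots,Ue_n$. Its first entry is $h_1=\mu_1$.\eopp

Thus standard, unreduced and strict OTSON pairs correspond one to one to the
parameter lists with all $\mu_k\ge0$, all $\mu_k\ne0$ and all $\mu_k>0$. Any
orthogonal matrix lies in some ORP, since it may replace the member having the
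same first column. So (\ref{Prod}) is an OTSON stack for arbitrary orthogonal
blocks. This proves Theorem 6.1, Corollary 6.3 and Theorem 6.4 of \cite{RM}.
Sections \ref{Exist} and \ref{Uniq} now give identifiability:

\begin{cor}\label{Ident}
Every stable observable pair is similar to a pair (\ref{Prod}) with all
$\mu_k\ge0$. If all $\mu_k>0$, then the pair (\ref{Prod}) is stable and
observable, and no other parameter list with all $\mu_k\ge0$ gives a similar
pair.
\end{cor}

\section{HOON REPRESENTATIONS}\label{HO}

Let $n\ge1$, and let $\hat C$ be $C$ without its first row. The factors now act
on $\Rb^{n+d-1}$. For $k<n$, let $V^{(k)}(\theta_k)$ apply a member of a fixed
ORP of $O(d+1)$ to $e_{d+1}$ to the coordinates $1,\dots,d,d+k$, and let
$\mu_k$ be the bottom right entry of that member. Let $V^{(n)}(\theta_n)$ apply
a member of a fixed ORP of $O(d)$ to $e_d$ to the coordinates $1,\dots,d$. (For
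$d=1$ this is a sign.) Define the $n\times n$ matrices
$D={\rm diag}(\gamma,1,\dots,1)$ and $P(\gamma)=(e_2,\dots,e_n,e_1)D$.

\begin{thm}\label{HORep}
For $-1<s<1$, put $\gamma=\sqrt{1-s^2}$, let the first row of $C$ be $se_1^*$,
and let
\begin{equation}\label{HProd}
\stk{\hat C}{A}=V^{(1)}(\theta_1)\,V^{(2)}(\theta_2)\cdots V^{(n)}(\theta_n)
\stk{0_{d-1,n}}{P(\gamma)}\ .
\end{equation}
This is a bijection from the lists $(s,\theta_1,\dots,\theta_n)$ onto the
nondegenerate HOON pairs of order $n$. The pivots are
$s,\gamma\mu_1,\mu_2,\dots,\mu_{n-1}$.
\end{thm}

\Prf Fix $s$ and put $W=\binom{\hat C}{A}D^{-1}$. Since
$D^2=\Ib_n-s^2e_1e_1^*$, the pair is HOON exactly when $W$ has orthonormal
columns and $W_{i,k}=0$ for $i>d+k$. The latter condition is empty for $k=n$.
With $X=V^{(1)}\cdots V^{(n-1)}$, formula (\ref{HProd}) reads
\[
W=(Xe_{d+1},\ \dots,\ Xe_{d+n-1},\ Xh)\ ,\qquad h=V^{(n)}(\theta_n)e_d\ .
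\]
Give the matrix of the first $n-1$ columns a half turn, that is, reverse the
order of its rows and of its columns. The conditions on these columns become
the definition of an OTSON stack of order $n-1$. A half turn respects products.
It sends $(e_{d+1},\dots,e_{d+n-1})$ to $(e_1,\dots,e_{n-1})$, and it sends
$V^{(k)}$ to a factor $Q^{(n-k)}$ for order $n-1$, acting on the coordinates
$n-k,n,\dots,n+d-1$. By Theorem \ref{OTSRep}, the parameters
$\theta_1,\dots,\theta_{n-1}$ therefore give each admissible choice of these
columns exactly once, with $W_{d+k,k}=\mu_k$. As $\theta_n$ varies, $h$ runs
exactly once through the unit vectors orthogonal to $e_{d+1},\dots,e_{d+n-1}$,
so $Xh$ runs exactly once through the admissible last columns. Finally,
$A_{k+1,k}=W_{d+k,k}D_{k,k}$.\eopp

Strict nondegenerate HOON pairs thus correspond one to one to the lists with
$0<s<1$ and all $\mu_k>0$. By Section \ref{Uniq}, they are stable, observable
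and mutually nonsimilar. Under the convention $C_{1,1}\ge0$ of \cite{RM}, we
have $C_{1,1}=\sqrt{1-\gamma^2}$, and we obtain Theorem 7.1, Corollary 7.3 and
Theorem 7.4 of that paper. The range $0<|\gamma|<1$ printed there must be
extended to include $\gamma=1$, which is the case $C_{1,1}=0$.

Degenerate pairs, which are also excluded from the formula in \cite{RM}, reduce
to a lower order. A standard HOON stack with $C_{1,1}=1$ equals $1\oplus Q'$,
where $Q'$ is ON, and Lemma \ref{Tri} may be applied again to $Q'$ by (D).

\section{DISCUSSION}

The passage from $Q$ to $Q'$ has been used three times:

1) The first row can be rotated onto $e_1^*$. This gives the two forms.

2) A positive first pivot fixes the first state coordinate. This gives the
uniqueness of strict pairs.

3) Once $Q'$ is known, the first column of an OTSON stack ranges freely over a
sphere of dimension $d$. This gives the product, its converse and the
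uniqueness of its parameters.

The third point also locates the redundancy in these models. For a fixed choice
of ORPs, different parameter lists never give the same pair, even at a zero
pivot. Among standard pairs they can give similar pairs, but only when a pivot
vanishes. The assumption $n\ge d$ of \cite{RM} was not needed. With Givens or
Householder factors, either product is applied to a vector in $O(nd)$
operations, and transposition gives the corresponding results for input normal
pairs.

The paper \cite{RM} also standardizes the real Schur form and uses it to
normalize reducible HOON pairs, without proving a product formula for Schur
pairs. That material plays no part in the two representation theorems, and we
have not revisited it.

\end{document}
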